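# Curvature Determines the Adversarial Robustness of Gaussian Process Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that Gaussian process (GP) classifiers become adversarially robust as data accumulate and hyper-parameters are trained. The supporting theory assumes that the data lie in a linear subspace. We determine the large-data adversarial radius for noisy labels on an arbitrary smooth closed manifold, for the squared-exponential kernel with a polynomially shrinking length-scale. The decision at an input $z$ is governed by one number: the distance from $z$ to the manifold, times the curvature with which the manifold bends away from $z$. Below an explicit threshold, the GP returns the Bayes label of the nearest manifold point. The threshold is sharp: above it, both labels occur arbitrarily close to $z$, although the GP is uniformly consistent on the data. It is the same for the exact posterior and for the Laplace, expectation propagation and variational approximations. For self-similar targets, tuning the length-scale by marginal likelihood sets the threshold to exactly one. Shrinking the prior variance removes it at no cost in the estimation rate.

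## 1 Introduction

An adversarial example is a small change to an input that alters a classifier's decision. Such changes can lead off the low-dimensional set on which the data lie. Robustness then depends on how the model extrapolates, and test accuracy says little about it.

GP classifiers are often expected to extrapolate safely. Patanè et al. (2021) gave a branch-and-bound method that certifies a trained GP, and observed that robustness improves with hyper-parameter training and with more accurate inference. They read this as evidence that the Bayesian posterior is robust in the limit and escapes the trade-off between accuracy and robustness. A certificate concerns one model at one point, however, and cannot settle such a claim. The existing limit theorem (Bortolussi et al., 2022) requires flat data, and it concerns gradients rather than perturbations of finite size.

In this work we determine what happens on curved data. For a concrete case, let the classes be two unit spheres far apart, and flip each label with probability 0.1. A GP with unit prior variance and a polynomially shrinking length-scale recovers the class probabilities uniformly on both spheres. Nevertheless, its adversarial radius converges to exactly 1, however far apart the spheres are. Its adversarial risk tends to 0.1 for smaller perturbations and to 1 for larger ones.

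Our contributions are as follows.

- We prove a sharp curvature threshold for the decisions of a GP classifier, which yields the limiting adversarial radius in every norm. It applies to exact inference and to three standard approximations.
- We show that the threshold rises with the marginal likelihood as an overlong length-scale is shortened, and equals one at the maximiser. For separated classes, the tuned GP then has no trade-off between accuracy and robustness at any radius below the reach of the manifold.
- We show that a suitable reduction of the prior variance makes the threshold infinite while preserving the minimax estimation exponent.

Section 2 reviews GP classification, and Section 3 states the problem and the results. Section 4 bounds the posterior on the manifold, and Section 5 carries the bounds off it. Section 6 treats hyper-parameter selection.

### 1.1 Related Works

Guarantees for a given trained GP were developed by Cardelli et al. (2019), Smith et al. (2019), Blaas et al. (2020) and Patanè et al. (2021). Grosse et al. (2018) studied the effect of the length-scale on attacks. The closest asymptotic result is due to Bortolussi et al. (2022), who build on Carbone et al. (2020). They show that the expected gradient of a GP vanishes in normal directions when the data manifold is a subspace.

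Khoury and Hadfield-Menell (2018) related adversarial examples to codimension and reach. Bhattacharjee and Chaudhuri (2021) proposed the nearest-point extension of the Bayes classifier as the ideal large-sample limit, and proved convergence to it for local averaging rules with non-negative weights. Their argument does not cover GPs, whose weights have both signs. Label noise is known to make *interpolating* models fragile (Paleka and Sanyal, 2023; Peng and Yang, 2026), but the models studied here do not interpolate.

Contraction rates for GP priors (van der Vaart and van Zanten, 2007; Yang and Dunson, 2016; Rosa et al., 2023) describe the posterior only on the support of the data. That extension off the support by a Gaussian kernel is ill-conditioned at high frequencies is familiar from Coifman and Lafon (2006). Empirical Bayes selection under self-similarity has been analysed in sequence models (Szabó et al., 2015; Hadji and Szabó, 2019). Our proofs borrow the exponential weights of Combes and Thomas (1973), the parametrix construction of semiclassical analysis (Zworski, 2012), the iterated bias correction of Kruijer et al. (2010), and standard Gaussian interpolation.

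## 2 Classification with Gaussian Processes

Let $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,N$, be the training set. With $\sigma(t)=1/(1+e^{-t})$, the likelihood is
$$L(f)=\prod_i\sigma(f(X_i))^{Y_i}\big(1-\sigma(f(X_i))\big)^{1-Y_i}.$$
The prior $P$ is the centred GP with covariance $\lambda k$, where $0<\lambda\le1$ and
$$k(x,y)=\exp\big(-|x-y|^2/2\ell^2\big).$$
Let $H$ be the reproducing kernel Hilbert space of $k$. For a signed measure $\omega$ of total variation $|\omega|$, write $K\omega=\int k(\cdot,y)\,\omega(dy)$. Then $\|K\omega\|_H\le|\omega|$.

We consider the exact posterior and three Gaussian approximations (Rasmussen and Williams, 2006; Opper and Archambeau, 2009). These are the Laplace approximation, the optimal Gaussian variational approximation, and any fixed point of expectation propagation (EP) with non-negative site precisions.

For each method, $\mu(z)$ and $v(z)$ denote the latent mean and variance, and $\pi(z)=\mathbb E\,\sigma(f(z))$ is the predictive probability. The decision $\hat y(z)$ is 1 if $\pi(z)\ge\frac12$ and 0 otherwise. For the Gaussian approximations, $\pi-\frac12$ has the sign of $\mu$, and there are site precisions $W_i\ge0$ such that
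$$v(x)=V_W(x):=\sup\Big\{h(x)^2:\ \lambda^{-1}\|h\|_H^2+\sum_iW_i\,h(X_i)^2\le1\Big\}.$$
The following lemma, proved in Appendix A, lets us treat the four methods together.

**Lemma 1.** *For each method, $v\le1$, and there are random variables $Z_i$ with mean $\mu(X_i)$ and variance at most $v(X_i)$ such that*
$$\mu=\lambda\sum_i\alpha_i\,k(X_i,\cdot),\qquad \alpha_i=Y_i-\mathbb E\,\sigma(Z_i).\tag{1}$$
*For the approximations, $W_i\ge\frac45\mathbb E\,\sigma'(Z_i)$. For the exact posterior, $Z_i=f(X_i)$ and $v\le\mathbb E\,V_W$ with $W_i=\sigma'(f(X_i))$.*

## 3 Problem Formulation

Let $M\subset\mathbb R^d$ be a compact $C^\infty$ submanifold without boundary, possibly disconnected, of dimension $1\le m<d$. The training pairs are independent, the inputs have a positive Lipschitz density $p$ on $M$, and
$$\Pr(Y_i=1\mid X_i)=\sigma(f_0(X_i)).$$
We assume that $f_0$ has *smoothness* $\beta>0$, meaning that it lies in the Hölder space $C^{\beta'}(M)$ for every $\beta'<\beta$.

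**Definition 1 (Adversarial Radius and Risk).** Fix a norm on $\mathbb R^d$. The adversarial radius at $x^*$ is
$$R_N(x^*)=\inf\{\|z-x^*\|:\hat y(z)\ne\hat y(x^*)\}.$$
The adversarial risk at radius $\gamma$ is the probability, for a fresh pair $(X,Y)$, that $\hat y(z)\ne Y$ for some $z$ with $\|z-X\|\le\gamma$.

This is robustness in the sense of decision invariance, as in Definition 2 of Patanè et al. (2021).

**Problem 1 (Robustness in the Large-data Limit).** Determine the limit of $R_N(x^*)$ as $N\to\infty$.

We allow any hyper-parameters of the form
$$\ell=N^{-a+o(1)},\qquad\lambda=N^{-b+o(1)}\le1,\qquad a>0,\quad b\ge0,\quad am+b<1.$$
Set
$$n=N\ell^m,\qquad\nu=\lambda n,\qquad\delta=n^{-1/2}+\ell^\beta+\nu^{-1}.$$
Here $n$ is the order of the number of inputs within one length-scale of a point of $M$, and $\delta$ will bound the estimation error on $M$. We have $\delta=\nu^{-q+o(1)}$, and we define the *threshold* $\kappa_c\in(0,\infty]$, by
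$$q=\frac{\min\{(1-am)/2,\ a\beta,\ 1-am-b\}}{1-am-b},\qquad\kappa_c=\frac q{1-q}.\tag{2}$$
The first two terms of $\delta$ balance at $a_*=1/(2\beta+m)$.

**Definition 2 (Curvature Index).** Let $\Pi(z)$ be the set of points of $M$ nearest to $z$ in Euclidean distance, and let $\mathrm{II}$ be the second fundamental form of $M$. Define
$$\kappa(z)=\max\big\{\langle x-z,\mathrm{II}_x(\mathbf t,\mathbf t)\rangle_+:\ x\in\Pi(z),\ \mathbf t\in T_xM,\ |\mathbf t|=1\big\}.$$

For the unit sphere, $\kappa(z)=(|z|-1)_+$. In general $\kappa(z)\le\operatorname{dist}(z,M)/\tau$, where $\tau$ is the *reach* of $M$. This is the largest distance below which nearest points are unique, and they vary continuously in that range (Federer, 1959).

### 3.1 Main Results

An event holds *with overwhelming probability* if its failure probability decays faster than every power of $N$.

Let $(\Lambda_j^2,e_j)$ be the Laplace–Beltrami eigenpairs of $M$. We call $f_0$ a *Matérn target* if it is a fixed smooth function plus $\sum_j(1+\Lambda_j^2)^{-(2\beta+m)/4}G_je_j$, with independent standard normal $G_j$. Such a function has smoothness $\beta$ almost surely (see Rosa et al., 2023). In that case probabilities include the draw of $f_0$.

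**Theorem 2 (Curvature Threshold).** *The following hold for each of the four inference methods.*

*(a) Let $T\subset\mathbb R^d$ be compact. Suppose that, for all $z\in T$, $\kappa(z)<\kappa_c$ and $f_0>0$ on $\Pi(z)$. Then, with overwhelming probability, $\pi>\frac12$ throughout $T$. The same holds with $f_0<0$ and $\pi<\frac12$.*

*(b) Let $\kappa(z)>\kappa_c$. Suppose either that $a\ge a_*$ or that $f_0$ is a Matérn target. Then, in any fixed neighbourhood of $z$, the function $\pi-\frac12$ takes both signs with probability tending to one.*

Some assumption on $f_0$ is needed in (b) when $a<a_*$, because $f_0$ could be smoother than $\beta$ indicates.

**Corollary 3 (Adversarial Radius).** *(a) Let $x^*\in M$ with $f_0(x^*)>0$. Let*
$$\mathcal B=\{z:\ \kappa(z)>\kappa_c\ \text{ or }\ \min\nolimits_{\Pi(z)}f_0<0\},$$
*and define $\mathcal B'$ likewise with non-strict inequalities. Under either assumption of Theorem 2(b), and in any norm,*
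$$\operatorname{dist}(x^*,\mathcal B')-o_P(1)\le R_N(x^*)\le\operatorname{dist}(x^*,\mathcal B)+o_P(1).$$
*The case $f_0(x^*)<0$ is symmetric.*

*(b) Suppose that $f_0$ has no zeros and $\kappa_c\ge1$. For every Euclidean radius $\gamma<\tau$, the adversarial risk equals the Bayes risk with overwhelming probability.*

The bounds in (a) coincide whenever $\mathcal B'$ is the closure of $\mathcal B$. For unit prior variance, Equation (2) gives
$$\kappa_c=\frac{a\beta}{1-am-a\beta}\quad(a\le a_*),\qquad\kappa_c=1\quad(a\ge a_*).\tag{3}$$
In the two-sphere example $f_0$ is locally constant, so $\beta$ may be taken arbitrarily large and $\kappa_c=1$ for every $a\in(0,1/m)$. Both Euclidean distances in (a) equal 1 once the gap between the spheres exceeds 2.

If instead $a=a_*$ and $\lambda=n^{-1/2}$, then $\kappa_c=\infty$, while $\delta=N^{-\beta/(2\beta+m)+o(1)}$ still has the minimax exponent. The decisions then converge to the nearest-point classifier of Bhattacharjee and Chaudhuri (2021) at all distances from the data.

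Finally, we consider training of the length-scale. Let $\mathcal Z_\ell=\int L\,dP$ be the marginal likelihood. Call $f_0$ *self-similar* if
$$\sum_{\Lambda_j>t}\langle f_0,e_j\rangle^2\ge t^{-2\beta-o(1)}\quad\text{as }t\to\infty.$$
By Weyl's law, Matérn targets are almost surely self-similar.

**Theorem 4 (Marginal Likelihood).** *Let $\lambda=1$, and let $f_0$ be self-similar with smoothness $\beta$.*

*(a) For every $a\in(0,1/m)$, with overwhelming probability,*
$$\log\big(L(f_0)/\mathcal Z_\ell\big)=N^{\max\{am,\,1-2a\beta\}+o(1)}.$$

*(b) Fix $0<a_0<a_*<a_1<1/m$, and let $\hat\ell$ maximise $\mathcal Z_\ell$ over the powers of two in $[N^{-a_1},N^{-a_0}]$. Then $\log\hat\ell/\log N\to-a_*$ in probability. For $\ell=\hat\ell$, the conclusions of Theorem 2 and Corollary 3 hold with $\kappa_c=1$, with probability tending to one.*

By Equation (3), the threshold and the marginal likelihood therefore increase together on $0<a\le a_*$. The choice of inference method has no effect on the threshold.

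### 3.2 Outline of the Approach

The following heuristic guides the proof. Measure frequencies $\zeta$ in units of $1/\ell$. On $M$, the GP acts roughly as the filter $\hat k/(\hat k+\nu^{-1})$, where $\hat k=e^{-|\zeta|^2/2}$.

Seen from a point $z$ off the manifold, $k(z,\cdot)$ restricted to $M$ is a *narrower* Gaussian, with relative variance $\theta=1/(1+\kappa(z))$. The numerator of the filter becomes $\hat k^\theta$, so the gain at the cut-off frequency is $\nu^{1-\theta}$. An error of size $\delta$ at that frequency is harmless when $\delta\nu^{1-\theta}\to0$, that is, when $\kappa(z)<\kappa_c$.

Section 4 proves that the error on $M$ is uniformly of order $\delta$. Section 5 makes the filtering argument rigorous for curved $M$, random inputs and a non-Gaussian posterior.

## 4 Bounding Posterior Mean and Variance on the Manifold

**Conventions.** Constants $c,C>0$ do not depend on $N$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le N^\eta V$ for every fixed $\eta>0$ and all large $N$. A term is *negligible* if it is smaller than any prescribed negative power of $N$, once the Taylor expansions involved are taken to a high enough fixed order. Bounds on random quantities hold with overwhelming probability unless stated otherwise.

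Note that $\ell,\delta\le N^{-c}$ and $\delta\ge N^{-1/2}$. Let $\|\cdot\|_M$ be the supremum norm on $M$, let $B(x,t)=\{y\in M:|y-x|\le t\}$, and let $\xi_i=Y_i-\sigma(f_0(X_i))$.

By Chernoff's bound and a net, every ball $B(x,t)$ with $x\in M$ and $N^{-1/m}\log^2N\le t\le1$ contains between $cNt^m$ and $CNt^m$ inputs. The next two lemmas are proved in Appendix A.

**Lemma 5.** *Let $h\in H$ and $x\in M$.*

*(a) We have $\|h\|_{C^J(M)}\le C_J\ell^{-J}\|h\|_H$. If $\|h\|_H\le N^2$ and $\|h\|_M\le S$ with $S\ge1/N$, then $\|\nabla_Mh\|_M\prec S/\ell$.*

*(b) On $B(x,\ell\log^3N)$, the function $h$ is within a negligible multiple of $\|h\|_H$ of a linear space of dimension $\prec1$ that does not depend on $h$.*

*(c) Fix a small $\eta>0$. If $|\mu|\le C$ on $B(x,N^{-\eta}\ell)$, then $v(x)\prec N^{m\eta}/n$.*

**Lemma 6.** *There is a measure $\omega_0$ on $M$, with density $(2\pi\ell^2)^{-m/2}(f_0+O(\ell))$, such that $f^*=K\omega_0$ satisfies $\|f^*-f_0\|_M\prec\ell^\beta$.*

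To obtain pointwise bounds, we show that the kernel stays almost positive definite after multiplication by a localising weight.

**Lemma 7.** *For $x_0\in\mathbb R^d$, let*
$$u(x)=\Big(\sum_{j=1}^d\cosh\frac{(x-x_0)_j}{\ell\log N}\Big)^{-1}.$$
*Every finite signed measure $\Delta$ satisfies $\int u\,K\Delta\,d\Delta\ge-Ce^{-c\log^2N}|\Delta|^2$.*

**Proof.** Take $\ell=1$, $x_0=0$ and $t=1/\log N$. Put $w_{j,\pm}(x)=u(x)e^{\pm tx_j/2}$, so that $0<w_{j,\pm}\le2$. Writing $u(x)+u(y)=u(x)u(y)(1/u(x)+1/u(y))$ gives
$$u(x)+u(y)=\sum_{j,\pm}w_{j,\pm}(x)\,w_{j,\pm}(y)\cosh\frac{t(x_j-y_j)}2.$$
For a standard normal vector $G$,
$$k(x,y)\cosh\frac{t(x_j-y_j)}2=e^{t^2/8}\,\mathbb E\Big[\cos(tG_j/2)\,e^{iG\cdot(x-y)}\Big].$$
After symmetrising in $x$ and $y$, the integral in the statement therefore equals
$$\frac{e^{t^2/8}}2\sum_{j,\pm}\mathbb E\Big[\cos(tG_j/2)\,\Big|\int w_{j,\pm}(x)e^{iG\cdot x}\Delta(dx)\Big|^2\Big].$$
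The cosine is non-negative unless $|G_j|>\pi\log N$. ∎

**Proposition 8.** *For each method, $\|\mu-f_0\|_M\prec\delta$ and $\|v\|_M\prec1/n$.*

**Proof.** The variance bound follows from the mean bound and Lemma 5(c). For the mean, let $h=\mu-f^*$. By Equation (1), $h=K\Delta$, where $\Delta$ consists of the masses $\lambda\alpha_i$ at the $X_i$, minus $\omega_0$. Thus $\|h\|_H\le|\Delta|\le CN$.

Let $S=\|h\|_M$ be attained at $x_0$. We may assume $S\ge\delta$. Take $u$ from Lemma 7, and let a subscript $i$ denote evaluation at $X_i$. The weight $u$ is negligible outside $B(x_0,\ell\log^3N)$, so $\sum_iu_i\prec n$ and $\int u\,d|\omega_0|\prec1$.

Put $D_i=\mathbb E\sigma(Z_i)-\sigma(f_i^*)$, so that $\alpha_i=\xi_i-D_i+O_\prec(\ell^\beta)$. Dividing the inequality of Lemma 7 by $\lambda$ gives
$$\sum_iu_ih_iD_i\le\sum_i\xi_iu_ih_i+O_\prec(Sn\ell^\beta+S/\lambda).$$
The vector $(u_ih_i)$ has Euclidean norm $\prec S\sqrt n$. By Lemma 5(b), it is negligibly far from a subspace of dimension $\prec1$ that depends only on $x_0$ and the inputs. By Hoeffding's inequality, the projection of $(\xi_i)$ onto that subspace has norm $\prec1$. A net of polynomial size makes the resulting bound uniform in $x_0$. Since $1/\lambda=n/\nu$, we obtain
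$$\sum_iu_ih_iD_i\le O_\prec(Sn\delta).\tag{4}$$

We bound the left side from below twice. Fix a small $\eta>0$. By Lemma 5(a), $|h|\ge S/2$ on $B(x_0,N^{-\eta}\ell)$. This ball contains at least $cnN^{-m\eta}$ inputs, and $u\ge c$ on it.

*First pass.* Since $f^*$ is bounded and $\operatorname{Var}Z_i\le1$, Chebyshev's inequality gives a constant $C_0$ such that $h_iD_i\ge c|h_i|$ whenever $|h_i|\ge C_0$. Otherwise $h_iD_i\ge-C_0$. If $S\ge2C_0$, Equation (4) yields
$$cnN^{-m\eta}S\le O_\prec(n+Sn\delta).$$
As $\delta\le N^{-c}$ and $\eta$ is arbitrary, $S\prec1$.

*Second pass.* Now $\|\nabla_M\mu\|_M\prec1/\ell$ by Lemma 5(a). If $|h_i|\le C_0$, then $\mu$ is bounded on $B(X_i,N^{-\eta}\ell)$ for each fixed $\eta$. Hence $v(X_i)\prec1/n$ by Lemma 5(c), and Taylor's theorem gives
$$D_i=\sigma(\mu_i)-\sigma(f_i^*)+O_\prec(1/n).$$
Consequently $h_iD_i\ge c|h_i|\min(|h_i|,1)-O_\prec(S/n)$ for *all* $i$. Equation (4) now gives $N^{-m\eta}\min(S,1)\prec\delta$, and so $S\prec\delta$. ∎

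We record two consequences for later use.

**Lemma 9.** *(a) Let $r:M\to\mathbb R$ not depend on the labels, and suppose that $\|r\|_M\prec t$ and $\sum_i|r(X_i)|\prec nt$. Then*
$$\Big|\sum_i\alpha_ir(X_i)\Big|\le\mathbb E\Big|\sum_i(Y_i-\sigma(Z_i))\,r(X_i)\Big|\prec n\delta t.$$

*(b) Fix a small $\eta>0$. Partition $M$ into cells of diameter at most $N^{-\eta}\ell$ and volume at least $c(N^{-\eta}\ell)^m$. For every cell $E$ and $j=0,1,2$,*
$$\sum_{X_i\in E}(\mu-f_0)(X_i)^j=N\int_E(\mu-f_0)^j\,p+O\big(N^{1-c}\delta^j\operatorname{vol}E\big).$$

**Proof.** For (a), Hoeffding's inequality gives $\sum_i\xi_ir(X_i)\prec\sqrt n\,t$. Proposition 8 gives $\mathbb E|\sigma(Z_i)-\sigma(f_0(X_i))|\prec\delta$, which bounds the rest.

For (b), the function $\mu-f^*$ has size $\prec\delta$ and, by Lemma 5(a), varies by $\prec N^{-\eta}\delta$ on $E$. Replace it by a constant and expand the power. What remains are sums of powers of the non-random function $f^*-f_0$, to which Bernstein's inequality applies. ∎

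## 5 Bounds on the Adversarial Radius

### 5.1 Deconvolution on the Manifold

We first express a narrow Gaussian on $M$ through kernels centred on $M$, where the posterior is under control.

**Definition 3 (Bump).** Fix $\theta\in(0,1]$. A *$\theta$-bump* centred at $x\in M$ is a function $g=\exp(-\Psi/\ell^2)$, where $\Psi\in C^\infty(M)$, $\Psi(x)=0$, $\Psi(y)\ge c|y-x|^2$, and the Hessian $A$ of $\Psi$ at $x$ satisfies $A\preceq\theta^{-1}I$.

The estimates below are uniform when $c$ is fixed and $\Psi$ ranges over a bounded subset of $C^\infty(M)$.

Let $s(y)\in T_xM\cong\mathbb R^m$ be the tangential component of $(y-x)/\ell$. Near $x$, the manifold is the graph $y(s)=x+\ell s+\Phi(\ell s)$, where $\Phi$ is normal to $T_xM$ and vanishes to second order at $0$.

Put $R=\ell^{-1/10}$, so that $\ell R^3\le N^{-c}$. For $|s|,|s'|\le2R$, Taylor's theorem gives, up to negligible errors,
$$g(y(s))=e^{-s^TAs/2}\sum_{j<J}\ell^jQ_j(s),\qquad k(y(s),y(s'))=e^{-|s-s'|^2/2}\sum_{j<J}\ell^jP_j(s,s').\tag{5}$$
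Here $P_j$ and $Q_j$ are polynomials of degree at most $3j$ with bounded coefficients, and $P_0=Q_0=1$.

**Proposition 10.** *Every $\theta$-bump can be written on $M$ as $g=K\omega+r$, with a non-random signed measure $\omega$ on $M$, such that*
$$|\omega|\prec\nu^{1-\theta},\qquad\|r\|_M\prec\nu^{-\theta},\qquad\sum_i|r(X_i)|\prec n\nu^{-\theta},$$
$$\int f_0\,d\omega=\frac{f_0(x)}{\sqrt{\det A}}+O_\prec(\ell+\ell^\beta\nu^{1-\theta}).$$

**Proof.** Write $P_j$ as a polynomial in $s-s'$ and $s'$. For a Schwartz function $w$, the Fourier transform of $\int e^{-|s-s'|^2/2}P_j(s,s')w(s')\,ds'$ is then
$$(2\pi)^{m/2}e^{-|\zeta|^2/2}\,\mathcal D_j\hat w,$$
where $\mathcal D_j$ is a differential operator with polynomial coefficients and $\mathcal D_0=I$.

The transform of $e^{-s^TAs/2}Q_j$ is $(2\pi)^{m/2}e^{-|\zeta|^2/2}\,\tilde Q_j\Gamma$. Here $\tilde Q_j$ is a polynomial, $\tilde Q_0=(\det A)^{-1/2}$, and
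$$\Gamma(\zeta)=\exp\big(\tfrac12|\zeta|^2-\tfrac12\zeta^TA^{-1}\zeta\big)\le e^{(1-\theta)|\zeta|^2/2}.$$
Define recursively
$$F_j=\tilde Q_j\Gamma-\sum_{i=1}^j\mathcal D_iF_{j-i},\qquad F=\sum_{j<J}\ell^jF_j.$$
Each $F_j$ is a polynomial times $\Gamma$. Moreover, $\sum_{j<J}\ell^j(\mathcal D_jF-\tilde Q_j\Gamma)$ is $\ell^J\Gamma$ times a polynomial with bounded coefficients.

Let $\Omega=\sqrt{2\log\nu}$. Let $\chi$ be a smooth radial cut-off with bounded derivatives, equal to 1 for $|\zeta|\le\Omega$ and to 0 for $|\zeta|\ge\Omega+1$. Define the real function $w$ by $\hat w=\chi F$.

Apply the kernel expansion in (5) to $w$ and subtract the expansion of $g$. Because the $\mathcal D_j$ are local, the transform of the difference is bounded by
$$C(1+|\zeta|)^Ce^{-\theta|\zeta|^2/2}\big(\ell^J+\mathbf 1_{|\zeta|\ge\Omega}\big).$$
Its integral is $\prec\nu^{-\theta}$, which bounds the difference uniformly in $s$.

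Every derivative of $\hat w$ is $\prec\nu^{1-\theta}$, and its support has volume $\prec1$. Hence $|w(s)|\prec\nu^{1-\theta}(1+|s|)^{-j}$ for every fixed $j$.

Let $\omega$ be the image of $w(s)\mathbf 1_{|s|\le R}\,ds$ under $s\mapsto y(s)$. The truncation error is negligible. For each fixed $\eta>0$, both $g$ and $K\omega$ are negligible outside $B(x,N^\eta\ell)$. This proves the three bounds.

Finally, the moments of $w$ are derivatives of $F$ at zero, up to powers of $i$. They are therefore $O(1)$, and $\int w=(\det A)^{-1/2}+O(\ell)$. Integrating the Taylor expansion of $f_0(y(s))$, whose remainder is $O(|\ell s|^{\beta'})$ for every $\beta'<\beta$, gives the last claim. ∎

Combining this with Proposition 8 and Lemma 9(a), every $\theta$-bump satisfies
$$\lambda\sum_i\alpha_ig(X_i)=\int\mu\,d\omega+\lambda\sum_i\alpha_ir(X_i)=\frac{f_0(x)}{\sqrt{\det A}}+O_\prec(\ell+\delta\nu^{1-\theta}).\tag{6}$$

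### 5.2 Robustness Below the Threshold

Let $T$ be as in Theorem 2(a). The set $\mathcal C=\{(z,x):z\in T,\ x\in\Pi(z)\}$ is compact, so $\kappa_T=\max_T\kappa<\kappa_c$. Fix $\rho\in(0,1)$ with $\kappa_T+2\rho<\kappa_c$, and put $\theta=1/(1+\kappa_T+2\rho)$. Then $1-\theta<q$, so
$$\delta\nu^{1-\theta}\le N^{-c}.\tag{7}$$
A point of $T$ may have several nearest points, or degenerate ones. The next lemma covers all cases.

**Lemma 11.** *For each $z\in T$ there is $\varepsilon\in(0,C]$ such that, on $M$, $k(z,\cdot)/\varepsilon$ differs negligibly from a convex combination of $\theta$-bumps. The bumps have uniform constants, and $f_0\ge c$ at their centres.*

**Proof.** Let $\Psi_z(y)=\frac12(|y-z|^2-\operatorname{dist}(z,M)^2)\ge0$. Its Hessian on $M$ is $I+\langle y-z,\mathrm{II}_y\rangle$, which lies between $0$ and $(1+\kappa_T)I$ when $(z,y)\in\mathcal C$.

Apply Lemma 6 to the constant function 1, with length-scale $\ell/\sqrt\rho$ and arbitrarily large smoothness. It gives a density $0<w\le C\ell^{-m}$ such that, up to a negligible error,
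$$e^{-\Psi_z(y)/\ell^2}=\int_Me^{-\Psi_{z,x}(y)/\ell^2}w(x)\,dx,\qquad\Psi_{z,x}(y)=\Psi_z(y)+\tfrac\rho2|y-x|^2.$$
At negligible cost, we may replace the integral by a fine Riemann sum and discard those $x$ for which $\min\Psi_{z,x}>\ell^2\log^2N$.

For each remaining $x$, let $\tilde x$ minimise $\Psi_{z,x}$. Then $|\tilde x-x|\to0$ and $\Psi_z(\tilde x)\to0$ uniformly. By compactness, $(z,\tilde x)$ approaches $\mathcal C$. So, on a ball of fixed radius about $\tilde x$, we have $f_0\ge c$, and the Hessian of $\Psi_{z,x}$ lies between $\frac\rho2I$ and $\theta^{-1}I$. Outside that ball, $\Psi_{z,x}-\min\Psi_{z,x}\ge c$.

Thus each $e^{-\Psi_{z,x}/\ell^2}$ is a positive multiple of a $\theta$-bump. Evaluating at a point of $\Pi(z)$ shows that the total weight of these bumps is at least $\frac12$, so the errors remain negligible after normalisation.

Let $\varepsilon$ be the total weight times $e^{-\operatorname{dist}(z,M)^2/2\ell^2}$. Since $|y-z|^2+\rho|y-x|^2\ge c|x-z|^2$, we have $\varepsilon\le C\ell^{-m}\int_Me^{-c|x-z|^2/\ell^2}dx\le C$. ∎

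**Proof of Theorem 2(a).** Average Proposition 10 over the bumps of Lemma 11. This gives $k(z,\cdot)=\varepsilon(K\omega+r)$ on $M$, where $\omega$ and $r$ satisfy the same three bounds and
$$m_z:=\int f_0\,d\omega\in[c,C].$$
We apply Lemma 9(a) on a fine net of $T$ of polynomial size. This suffices for all of $T$: the function $e^{-\Psi_z/\ell^2}$ is $C\ell^{-2}$-Lipschitz in $z$, so a nearby point can use the same $\omega$ with a negligible change in $r$.

As in Equation (6), and by Equation (7),
$$\mu(z)/\varepsilon=\int\mu\,d\omega+\lambda\sum_i\alpha_ir(X_i)=m_z+o(1)>0.$$
This proves the claim for the Gaussian approximations.

The exact posterior is not symmetric about its mean, so it needs a further step. Let
$$h=k(z,\cdot)-\varepsilon K\omega,\qquad G=\int f\,d\omega,\qquad U=f(z)-\varepsilon G.$$
Then $h=\varepsilon r$ on $M$, and the prior covariance of $U$ with $f(\cdot)$ is $\lambda h$. We have
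$$\lambda\int r\,d\omega\prec\lambda\nu^{1-2\theta}\le(\delta\nu^{1-\theta})^2\le N^{-c}.\tag{8}$$
Expanding $1=\|h+\varepsilon K\omega\|_H^2$ shows that $\lambda\|h\|_H^2\le1+o(1)$.

Let $U'$ be an independent centred normal variable with variance $\lambda\|h\|_H^2$. Define
$$S_t=\varepsilon G+tU+\sqrt{1-t^2}\,U',\qquad\phi(t)=\mathbb E\,\sigma(S_t),$$
so that $\phi(1)=\pi(z)$. Gaussian integration by parts under the prior gives the posterior identity
$$\mathbb E[UF]=\lambda\,\mathbb E\Big[\partial_hF+F\sum_i\big(Y_i-\sigma(f(X_i))\big)h(X_i)\Big],$$
where $\partial_h$ is the derivative in the direction $h$.

Apply this to $F=\sigma'(S_t)$, noting that $\partial_hS_t=\varepsilon^2\int r\,d\omega+t\|h\|_H^2$, and integrate by parts in $U'$ as well. The terms containing $\|h\|_H^2$ cancel, leaving
$$\phi'(t)=\varepsilon^2\lambda\,\mathbb E[\sigma''(S_t)]\int r\,d\omega+\varepsilon\lambda\,\mathbb E\Big[\sigma'(S_t)\sum_i\big(Y_i-\sigma(f(X_i))\big)r(X_i)\Big].$$
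By Equations (7) and (8) and Lemma 9(a), this is $o(\varepsilon)$, uniformly in $t$.

Now let $\psi(t)=\mathbb E\,\sigma(t+U')-\frac12$. This function is $\frac14$-Lipschitz, and $\psi(t)\ge ct$ for bounded $t\ge0$. Proposition 8 gives $\mathbb E|G-m_z|\prec\delta\nu^{1-\theta}$. Therefore
$$\pi(z)-\tfrac12=\mathbb E\,\psi(\varepsilon G)+o(\varepsilon)=\psi(\varepsilon m_z)+o(\varepsilon)>0.$$
The case $f_0<0$ follows by exchanging the labels. ∎

### 5.3 Adversarial Examples Above the Threshold

A function of constant sign has no Fourier coefficient larger than its mean. We show that, above the threshold, the prediction has such a coefficient. For the exact posterior we need the following lemma, proved in Appendix A.

**Lemma 12.** *If $\max_ik(z,X_i)\le t\le1/N$, the exact posterior satisfies*
$$\pi(z)-\tfrac12=c_\lambda\,\mu(z)+O(N^2t^2),$$
*where $c_\lambda\in[c,\frac14]$ depends only on $\lambda$.*

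**Proof of Theorem 2(b).** Let $x\in\Pi(z)$ attain $\kappa(z)$. For $0<t<1$ and $z_t=x+t(z-x)$,
$$\Psi_{z_t}(y)=t\,\Psi_z(y)+\tfrac{1-t}2|y-x|^2.\tag{9}$$
Replacing $z$ by $z_t$ with $t$ close to 1, we may assume that $g=e^{-\Psi_z/\ell^2}$ is a bump centred at $x$. Its Hessian $A$ has top eigenvalue $\theta^{-1}=1+\kappa(z)$, with unit eigenvector $\mathbf t$, and $\theta<1-q$.

Fix $\rho\in(0,1)$ so small that $B=A-\rho I$ is positive definite and
$$\theta_\rho:=\frac{(1+\rho)^2}{\theta^{-1}-\rho}<1-q.$$
Let $g_\rho$ be a 1-bump that equals $g\,e^{s^TBs/2}$ on a fixed neighbourhood of $x$. Its Hessian is $\rho I$. Set
$$\zeta=(1+\rho)\sqrt{2\log\nu}\;\mathbf t,\qquad\varphi(y)=g_\rho(y)\cos(\zeta\cdot s(y)),\qquad\Sigma=\sum_i\alpha_i\varphi(X_i).$$

*Step 1: constant decisions force $\Sigma$ to be small.* Let $\varepsilon=e^{-|z-x|^2/2\ell^2}$. For $w\in T_xM$, Equation (1) gives exactly
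$$\mu(z+\ell w)=\varepsilon e^{-|w|^2/2}F(w),\qquad F(w)=\lambda\sum_i\alpha_i\,g(X_i)\,e^{w\cdot s(X_i)}.$$
Suppose that $\pi-\frac12$ does not take both signs on the disc $\{z+\ell w:|w|\le\log N\}$. Then $F$ has constant sign there, up to a negligible error. For the exact posterior this follows from Lemma 12 with $t=\varepsilon^{0.9}$, since $\varepsilon\le e^{-N^c}$.

Let $w$ be centred normal with covariance $B$. For every real vector $\zeta'$ and every $y\in M$, writing $s=s(y)$, we have up to a negligible error
$$g(y)\,\mathbb E\big[\mathbf 1_{|w|\le\log N}\,e^{w\cdot s+i\zeta'^TB^{-1}w}\big]=e^{-\zeta'^TB^{-1}\zeta'/2}\,g_\rho(y)\,e^{i\zeta'\cdot s}.$$
Indeed, in the fixed neighbourhood of $x$ the identity is exact without the indicator. Inserting the indicator costs at most $g_\rho(y)\Pr(|Bs+w|>\log N)\le Ce^{-c\log^2N}$. Outside the neighbourhood, both sides are at most $\exp(-c\ell^{-2}+C\ell^{-1}\log N)$.

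Compare $\zeta'=\zeta$ with $\zeta'=0$, using the constant sign of $F$. Since $\zeta^TB^{-1}\zeta/2=\theta_\rho\log\nu$, we obtain
$$\nu^{-\theta_\rho}\lambda|\Sigma|\le\Big|\lambda\sum_i\alpha_ig_\rho(X_i)\Big|+o(1)\le C,$$
where the last step is Equation (6) for a 1-bump. As $\theta_\rho<1-q$ and $1/\lambda=n/\nu$,
$$|\Sigma|\le n\delta N^{-c}.\tag{10}$$

*Step 2: the fit does not absorb this frequency.* The function $\varphi$ is negligible outside $B(x,\ell\log N)$, and its gradient is $\prec1/\ell$. Within that ball, Proposition 8 and Taylor's theorem give
$$\alpha_i=\xi_i+\sigma'(f_0(x))\,(f_0-\mu)(X_i)+O(\delta N^{-c}).$$
Define $\mathcal I(h)=\int_{|s|\le\log N}h(y(s))\,\varphi(y(s))\,ds$. In these coordinates the inputs have density $\ell^mp(x)(1+O_\prec(\ell))$. Lemma 9(b) therefore yields
$$\Sigma=\Xi+c_xn\big(\mathcal I(f_0)-\mathcal I(\mu)\big)+O(n\delta N^{-c}),$$
where $\Xi=\sum_i\xi_i\varphi(X_i)$ and $c_x=\sigma'(f_0(x))\,p(x)>0$.

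Next, $\mathcal I(\mu)=\lambda\sum_i\alpha_ir(X_i)$ with $r(y)=\mathcal I(k(y,\cdot))$. This function is negligible outside $B(x,3\ell\log N)$. Inside, Equation (5) expresses $r(y(s))$, up to a negligible error, as
$$\int_{\mathbb R^m}\tilde P(s,s')\,e^{-|s-s'|^2/2-\rho|s'|^2/2}\cos(\zeta\cdot s')\,ds',$$
with a polynomial $\tilde P$ of bounded degree and coefficients. Evaluating the Gaussian integral gives
$$\|r\|_M\prec e^{-|\zeta|^2/(2(1+\rho))}=\nu^{-1-\rho}.$$
By Lemma 9(a), $\mathcal I(\mu)\prec\delta\nu^{-\rho}$. Thus Equation (10) implies
$$|\Xi+c_xn\,\mathcal I(f_0)|\le n\delta N^{-c}.\tag{11}$$

*Step 3: Equation (11) is unlikely.* Since $q<1$, we have $\delta\prec n^{-1/2}+\ell^\beta$.

If $a\ge a_*$, then $n\delta\prec\sqrt n$. Given the inputs and $f_0$, the sum $\Xi$ has independent bounded terms. Its variance is at least $cn(\log N)^{-m/2}$, because $\varphi\ge\frac12$ on $B(x,c\ell/\sqrt{\log N})$. By the Berry–Esseen theorem, Equation (11) has probability at most $N^{-c}$.

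If $a<a_*$ and $f_0$ is a Matérn target, then $\delta\prec\ell^\beta$ and $\Xi\prec\sqrt n\le n\delta N^{-c}$. So Equation (11) forces $|\mathcal I(f_0)|\le\ell^\beta N^{-c}$. Now $\mathcal I(f_0)$ is normal, and its standard deviation is the norm of $\mathcal I$ as a functional on the Sobolev space $H^{\beta+m/2}(M)$.

We have $\mathcal I(\varphi)\ge c$ and $\|\varphi\|_{H^j}\prec\ell^{m/2-j}$ for integers $j\ge0$. Interpolation gives $\|\varphi\|_{H^{\beta+m/2}}\prec\ell^{-\beta}$. The standard deviation is therefore at least $\ell^\beta N^{-o(1)}$, and the probability of Equation (11) tends to zero. ∎

**Proof of Corollary 3.** (a) The set $\mathcal B'$ is closed. Theorem 2(a) applies to any closed ball about $x^*$ that misses it, which gives the lower bound.

For the upper bound, points with $\kappa(z)>\kappa_c$ are covered by Theorem 2(b). Suppose instead that $f_0(x)<0$ for some $x\in\Pi(z)$. By Equation (9), $\Pi(z_t)=\{x\}$, and $\kappa(z_t)$ is proportional to $t$. Choose $t$ close to 1 with $\kappa(z_t)\ne\kappa_c$. One of the two parts of Theorem 2 then produces the decision 0 near $z$.

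(b) If $|z-x^*|\le\gamma<\tau$ with $x^*\in M$, then $\kappa(z)\le\gamma/\tau<1$. By continuity of $\Pi$ along the segment from $x^*$ to $z$, the nearest point of $z$ lies in the component of $x^*$. Apply Theorem 2(a) to the closed $\gamma$-neighbourhood of each component. ∎

## 6 Hyper-parameter Selection

We now prove Theorem 4. Let $\lambda=1$, let $\mu$ be the exact posterior mean, and put $\mathcal E=\log(L(f_0)/\mathcal Z_\ell)$.

Cover $M$ by $O(\ell^{-m})$ balls of radius $\ell$. By Lemma 5(b), there is a subspace $\mathcal V\subset\mathbb R^N$ of dimension $\prec\ell^{-m}$, depending only on the inputs, that approximates $(h(X_i))_i$ up to a negligible multiple of $\|h\|_H$. In particular, all but $O_\prec(\ell^{-m})$ eigenvalues of the Gram matrix $\mathbf K$ are negligible. Hence $\log\det(I+\mathbf K/4)\prec\ell^{-m}$.

**Upper bound.** Shift the prior by $f^*$ using the Cameron–Martin formula. Since $\sigma'\le\frac14$ and the prior is symmetric,
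$$\mathcal Z_\ell\ge L(f^*)\,e^{-\|f^*\|_H^2/2}\det(I+\mathbf K/4)^{-1/2}.$$
We have $\|f^*\|_H^2=\int f^*d\omega_0\le C\ell^{-m}$. Taylor's theorem and Hoeffding's inequality give $\log(L(f_0)/L(f^*))\prec\sqrt N\ell^\beta+N\ell^{2\beta}$. Therefore
$$\mathcal E\le O_\prec(\ell^{-m}+N\ell^{2\beta}).$$

**Lower bound for short length-scales.** Choose $J\ge c\ell^{-m}$ points $x_j\in M$ that are $C\ell$-separated, with $C$ so large that their Gram matrix is at least $I/2$. Let
$$\mathcal F=\Big\{f:\ \sum_j(f-f_0)(x_j)^2\le c_1^2J\Big\}.$$
Bounding the Gaussian density gives $P(\mathcal F)\le(Cc_1)^J\le e^{-J}$ for a small constant $c_1$.

By Proposition 8 and Markov's inequality, $\mathcal F$ has posterior mass at least $\frac12$. Thus
$$e^{-\mathcal E}\le2\int_{\mathcal F}\frac{L(f)}{L(f_0)}\,dP(f).$$
The expectation of the right side over the labels is $2P(\mathcal F)$. So $\mathcal E\ge J/2\ge c\ell^{-m}$ with overwhelming probability.

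**Lower bound for long length-scales.** Let $a<a_*$, so that $\delta\prec\ell^\beta$ and $n^{-1/2}\le\delta N^{-c}$. The log marginal likelihood is the posterior mean of $\log L$ minus a Kullback–Leibler divergence. By concavity, it is at most $\log L(\mu)$. Since $\mu$ is bounded on $M$,
$$\mathcal E\ge c\sum_i(\mu-f_0)(X_i)^2-\sum_i\xi_i(\mu-f_0)(X_i).$$
Split $\mu-f_0=(\mu-f^*)+(f^*-f_0)$ and use $\mathcal V$ for the first part. Hoeffding's inequality bounds the noise sum by $O_\prec(\ell^{-m/2}\sqrt N\delta)\le N^{1-c}\delta^2$. Lemma 9(b) then gives
$$\mathcal E\ge cN\|\mu-f_0\|_{L^2(M)}^2-N^{1-c}\delta^2.$$
By Lemma 5(a), the part of $\mu$ at frequencies $\Lambda_j>N^\eta/\ell$ is negligible in $L^2(M)$, for every fixed $\eta>0$. Self-similarity gives $\|\mu-f_0\|_{L^2(M)}\ge\ell^\beta N^{-o(1)}$, and so $\mathcal E\ge N^{1-o(1)}\ell^{2\beta}$. This proves part (a).

**The maximiser.** These estimates hold along every sequence of length-scales whose exponent converges in $[a_0,a_1]$. By a subsequence argument and a union bound, they hold simultaneously on the grid, which has $O(\log N)$ elements.

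The function $\max\{am,1-2a\beta\}$ has its unique minimum at $a_*$. Hence there is a deterministic sequence $\eta_N\to0$ such that $|\log\hat\ell/\log N+a_*|\le\eta_N$ with probability tending to one.

Along every sequence in this window, $\kappa_c=1$, and the failure probabilities in both parts of Theorem 2 are at most $N^{-c}$. For part (b), this is the first case of Step 3. Taking the worst such sequence and a union bound over the grid completes the proof. ∎

## 7 Conclusion

We have determined the large-data adversarial radius of squared-exponential GP classifiers on curved data. The expectation that these classifiers are robust in the limit is correct below a sharp curvature threshold and fails above it. The hyper-parameters determine the threshold, whereas replacing the Laplace approximation by EP, or by exact inference, leaves it unchanged.

The results concern decisions. At a fixed distance from $M$ the predictive probability tends to $\frac12$, so the adversarial examples of Theorem 2(b) have low confidence, and a classifier allowed to abstain could reject them. The analysis is asymptotic, with $d$ and $M$ fixed, and requires inputs that lie exactly on a manifold without boundary. It does not cover the critical case $\kappa=\kappa_c$, fixed length-scales, joint tuning of $\lambda$ and $\ell$, or sparse approximations.

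## Appendix A. Additional Proofs

We use two facts about a density $e^{-V}$ on a Euclidean space with $\nabla^2V\succ0$. The Brascamp–Lieb (1976) inequality states that $\operatorname{Var}F\le\mathbb E\langle\nabla F,(\nabla^2V)^{-1}\nabla F\rangle$. If $\nabla^2V\succeq I$, every 1-Lipschitz $F$ also satisfies $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/2}$ (Ledoux, 2001).

### A.1 Proof of Lemma 1

For the exact posterior, Equation (1) is Gaussian integration by parts. At finitely many points, write $f(x)=\sqrt\lambda\langle G,k(x,\cdot)\rangle_H$, with $G$ standard normal in the span of the corresponding kernels. The negative log posterior of $G$ has Hessian
$$I+\lambda\sum_i\sigma'(f(X_i))\,k(X_i,\cdot)\otimes k(X_i,\cdot).$$
The Brascamp–Lieb inequality gives $v\le\mathbb EV_W$. For every $W\ge0$ we have $V_W\le\lambda\le1$.

For the Laplace approximation, take $Z_i=\mu(X_i)$. For the variational approximation, take $Z_i$ to have the $i$th Gaussian marginal. In both cases the defining equations give (1) and $W_i=\mathbb E\sigma'(Z_i)$ (Rasmussen and Williams, 2006; Opper and Archambeau, 2009).

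For EP, let the $i$th site be $\exp(b_it-W_it^2/2)$. Then $\mu$ has coefficients $\alpha_i=b_i-W_i\mu(X_i)$. Let the cavity have mean $m_i$ and variance $u_i\le1$, and let $Z_i$ follow the tilted distribution. At a fixed point, $Z_i$ has mean $\mu(X_i)$ and variance $v_i=v(X_i)$.

Multiplying cavity and site gives $\alpha_i=(\mu(X_i)-m_i)/u_i$, which equals $Y_i-\mathbb E\sigma(Z_i)$ by integration by parts. The Brascamp–Lieb inequality gives
$$v_i\le\mathbb E\frac{u_i}{1+u_i\sigma'(Z_i)}\le u_i-\tfrac45u_i^2\,\mathbb E\sigma'(Z_i).$$
Hence $W_i=1/v_i-1/u_i\ge(u_i-v_i)/u_i^2\ge\frac45\mathbb E\sigma'(Z_i)$. ∎

### A.2 Proof of Lemma 5

(a) The derivative bound follows from the reproducing property. Along a unit-speed geodesic, the Landau–Kolmogorov inequality $\|F'\|_\infty\le C_J\|F\|_\infty^{1-1/J}\|F^{(J)}\|_\infty^{1/J}$ gives $\|\nabla_Mh\|_M\le C_JN^{3/J}S/\ell$. The order $J$ is arbitrary.

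(b) With $u=(y-x)/\ell$, the functions $e^{-|u|^2/2}u^{\mathbf j}/\sqrt{\mathbf j!}$ form an orthonormal basis of $H$. Truncating at total degree $D$ leaves an error of at most $\|h\|_H\Pr(\mathrm{Poisson}(|u|^2)>D)^{1/2}$. Take $D=\lceil\log^7N\rceil$.

(c) Put $\mathcal U=B(x,N^{-\eta}\ell)$. In the graph coordinates, $h$ is within $C_JN^{-J\eta}\|h\|_H$ of a polynomial $Q$ of degree below $J$ on $\mathcal U$.

Perturbing a unisolvent set gives a bounded number of disjoint balls in $\mathcal U$, of radius $c_JN^{-\eta}\ell$, such that $|Q(x)|\le C_J\max_j|Q(y_j)|$ for every choice of one point $y_j$ from each ball. Each ball contains at least $cnN^{-m\eta}$ inputs. Choose in each the input that minimises $|h|$. For large $J$ this gives
$$h(x)^2\le\frac{CN^{m\eta}}n\sum_{X_i\in\mathcal U}h(X_i)^2+\frac{\|h\|_H^2}N.$$
Therefore $V_W(x)\prec N^{m\eta}/n$ whenever $W_i\ge N^{-o(1)}$ for all $X_i\in\mathcal U$.

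For the approximations, $W_i\ge c$ on $\mathcal U$ by Lemma 1 and Chebyshev's inequality. For the exact posterior, concentration gives $\max_i|f(X_i)-\mu(X_i)|\le2\sqrt{\log N}$ with posterior probability at least $1-2/N$. On that event, $\sigma'(f(X_i))\ge ce^{-2\sqrt{\log N}}$ for $X_i\in\mathcal U$. The complement contributes at most $2/N$ to $\mathbb EV_W(x)$. ∎

### A.3 Proof of Lemma 6

Let $K_\ell w=(2\pi\ell^2)^{-m/2}\int_Mk(\cdot,y)w(y)\,dy$. Expand the kernel, the volume element and $w$ in the graph coordinates at each point. For non-integer $t>0$ and $w\in C^t(M)$, this gives
$$K_\ell w=\sum_{j<t}\ell^j\mathcal L_jw+O(\ell^t\|w\|_{C^t}),$$
where $\mathcal L_j$ is a differential operator of order at most $j$ with smooth coefficients, and $\mathcal L_0=I$.

Take $\lceil\beta\rceil-1<t<\beta$. Set $w_0=f_0$ and $w_j=-\sum_{i=1}^j\mathcal L_iw_{j-i}$ for $1\le j<\beta$, so that $w_j\in C^{t-j}(M)$. Then $w=\sum_{j<\beta}\ell^jw_j$ satisfies $w=f_0+O(\ell)$ and $K_\ell w=f_0+O(\ell^t)$. The function $w$ does not depend on $t$, which may be taken arbitrarily close to $\beta$. ∎

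### A.4 Proof of Lemma 12

Under the prior, $G=f(z)/\sqrt\lambda$ is standard normal and independent of $f^\perp=f-\sqrt\lambda\,G\,k(z,\cdot)$. Each log-likelihood term has first and second derivatives bounded by one. Hence $L(f)\ge e^{-|G|}L(f^\perp)$ and
$$L(f)=L(f^\perp)\big(1+GV+O(N^2t^2G^2e^{|G|})\big),$$
where $V$ depends only on $f^\perp$.

For odd $\psi$ with $|\psi(s)|\le|s|$, the posterior mean of $\psi(G)$ is therefore
$$\bar V\,\mathbb E_P[G\psi(G)]+O(N^2t^2),\qquad\bar V=\mathbb E_P[L(f^\perp)V]/\mathcal Z_\ell.$$
Apply this to $\psi(s)=\sqrt\lambda s$ and to $\psi(s)=\sigma(\sqrt\lambda s)-\frac12$. The claim follows with $c_\lambda=\mathbb E_P\,\sigma'(\sqrt\lambda G)$. ∎
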